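\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\tx}{\tilde{\mathbf{x}}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bom}{\boldsymbol{\omega}}\newcommand{\bpi}{\boldsymbol{\pi}}
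\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\co}{\mathcal{O}}\newcommand{\cl}{\mathcal{L}}\newcommand{\cn}{\mathcal{N}}
\newcommand{\ca}{\mathcal{A}}\newcommand{\cw}{\mathcal{W}}\newcommand{\cg}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}\newcommand{\sph}{\sqrt{d}\cdot\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\poly}{poly}

\title{Gradient Flow on Deep ReLU Networks\\ Can Converge to Almost Any Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several results on the robustness and generalization of depth-$2$ ReLU networks hold for every network that satisfies the KKT conditions of the max-margin problem, and hence for every limit of gradient flow that fits the data. We show that this approach cannot be extended to arbitrary depth. Given $\poly(d)$ random points on the sphere with essentially any labels, every classifier is approximated arbitrarily well by a local optimum of the max-margin problem in a sufficiently deep network. Its norm is within a factor $1+\eta$ of the global optimum, and gradient flow converges to such a classifier from an open set of initializations. Thus, on one dataset, the limit can be optimally robust on the sphere, have adversarial examples everywhere, or misclassify almost every test point of a linearly separable problem. Depth is necessary: at a fixed depth, the KKT points of all widths are uniformly Lipschitz.
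\end{abstract}

\section{Introduction}

\cite{lyu2020} and \cite{ji2020} proved that once gradient flow on a homogeneous ReLU network attains a small exponential or logistic loss, it converges in direction to a KKT point of the max-margin problem in parameter space. Their theorem holds for every depth, width and initialization. It describes the parameters, though, and one would like to know what it says about the \emph{function} that the network computes.

For depth $2$ it says a lot. \cite{vardi2022gradient} used it to explain adversarial examples \citep{szegedy2014}: on nearly orthogonal data every KKT point is non-robust, although robust networks exist. \cite{frei2023double} showed that on clustered data every KKT point generalizes and is non-robust at test points. The same method gives generalization bounds for univariate networks \citep{safran2022} and results on benign and tempered overfitting \citep{frei2023benign,kornowski2023}. Later works on robustness examine the activation function, the learned features and the rate of convergence, again at depth $2$ \citep{min2024,li2025,smorodinsky2026}. \cite{vardi2022gradient} asked whether their result extends to deeper networks, to larger datasets and to test data. Behind these lies a more basic question: which properties of a deep network's predictions follow from the implicit bias?

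In this work, we show that outside the convex hull of the training inputs, essentially none hold at all depths. We fix a dataset that satisfies a geometric condition, which holds w.h.p.\ for $\poly(d)$ random points on the sphere. We then prescribe labels on finitely many disjoint compact sets outside the hull. We prove that at every sufficiently large depth, the prescribed labels are produced by a \emph{local optimum} of the max-margin problem, whose norm is within a factor $1+\eta$ of the global optimum. Moreover, at every sufficiently large width, gradient flow converges to a KKT point with these labels from an open set of initializations. When the inputs lie on a sphere, every other point of the sphere is outside the hull, so the result covers the entire input distribution.

For example, let the inputs be uniform on the sphere of radius $\sqrt d$ and labeled by a halfspace. Gradient flow can converge to a network with test error $1\%$, and to one with test error $99\%$. It can converge to a network that resists all perturbations of the training inputs of size $\sqrt d/3$ along the sphere, and to one in which every point has an adversarial perturbation of size $2^{-d}$. The corresponding local optima have the same margin and the same singular values in every layer.

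Earlier negative results are of a different kind. KKT points need not be local optima \citep{vardi2022margin}, and gradient flow may reach a suboptimal margin \citep{lyu2021}. These results use specially designed datasets and concern the value of the margin. \cite{vardi2021} ruled out a description of the implicit bias by a regularizer for the square loss, and \cite{liu2020} showed empirically that adversarial initializations can harm generalization. To the best of our knowledge, no universal approximation theorem was known for KKT points. Such a theorem does not follow from the usual ones, since the KKT conditions impose one equation per parameter and the test points do not appear in them.

A limitation of our result is that the depth depends on the prescribed labels, and we do not give an explicit bound on it. Some dependence is unavoidable: we also prove that at a fixed depth, the KKT points of all widths share a common Lipschitz bound. In addition, our result shows which limits are possible, and not which are likely.

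\section{Preliminaries}

\paragraph{Notations.}
Vectors are in bold, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\cdot}_F$ is the Frobenius norm. The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. For $\bx\in\reals^d$ we let $\tx=(1,\bx)$, with coordinates indexed from $0$.

\paragraph{Neural networks.}
Let $\sigma(z)=\max\{0,z\}$. A depth-$L$ network with parameters $\btheta=[W_1,\ldots,W_L]$ computes
\[
\cn_\btheta(\bx)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\tx))\in\reals~.
\]
It is fully connected and has bias terms in the first layer, so it is homogeneous of degree $L$ in $\btheta$. An \emph{architecture} is a choice of depth and widths. A \emph{rotation} of $\btheta$ replaces each $W_l$ by $O_lW_lO_{l-1}^\top$, where the $O_l$ are orthogonal and $O_0,O_L$ are identity matrices. Rotations preserve the singular values of every layer, but in general they change $\cn_\btheta$.

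\paragraph{Robustness.}
Let $S=\{(\bx_i,y_i)\}_{i=1}^m\subseteq\reals^d\times\{-1,1\}$ be a dataset with distinct inputs. A network is \emph{$r$-robust} if $y_i\cn_\btheta(\bx)>0$ whenever $\norm{\bx-\bx_i}\le r$. It is \emph{$r$-robust on the sphere} if this holds for all such $\bx\in\sph$. The latter is the relevant notion when inputs are normalized before they enter the network.

\paragraph{Gradient flow and implicit bias.}
Let $\ell(q)$ be $e^{-q}$ or $\log(1+e^{-q})$, and let $\cl(\btheta)=\sum_i\ell(y_i\cn_\btheta(\bx_i))$. Gradient flow is an absolutely continuous curve with $\dot\btheta\in-\partial^\circ\cl(\btheta)$ almost everywhere, where $\partial^\circ$ is the Clarke subdifferential (see Appendix~\ref{app:KKT}).

\begin{theorem}[\cite{lyu2020,ji2020}]\label{thm:known}
If $\cl(\btheta(t_0))<\ell(0)$ for some $t_0$, then $\cl(\btheta(t))\to0$, $\norm{\btheta(t)}\to\infty$, and $\btheta(t)/\norm{\btheta(t)}$ converges to the direction of a KKT point of
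\begin{equation}\label{eq:problem}
\min_\btheta\ \tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_i\cn_\btheta(\bx_i)\ge1\ \text{ for all } i~.
\end{equation}
\end{theorem}

\section{At a fixed depth the KKT conditions restrict the predictions}

A wide depth-$2$ network can approximate any classifier. We first show that this fails for KKT points at any fixed depth, however wide they are.

\begin{theorem}\label{thm:fixed}
Fix a dataset $S$ and a depth $L$. As $\btheta$ ranges over the KKT points of Problem~(\ref{eq:problem}) in all depth-$L$ architectures, $\norm{\btheta}$ takes finitely many values. Hence these networks have a common Lipschitz bound, and they are all $r$-robust for some $r=r(S,L)>0$.
\end{theorem}
\begin{proof}
Let $Z_l$ and $H_l$ be the matrices of inputs and outputs of layer $l$, with one column per example, and let $H_0=[\tx_1,\ldots,\tx_m]$. By the KKT conditions and the chain rule, there are matrices $\Delta_l$ such that:
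\begin{itemize}
\item $W_l=\Delta_lH_{l-1}^\top$ for all $l$;
\item for $l<L$, the matrix $\Delta_l$ agrees with $W_{l+1}^\top\Delta_{l+1}$ where $Z_l>0$, and vanishes where $Z_l<0$;
\item $\Delta_L$ vanishes at the examples with $y_i\cn_\btheta(\bx_i)\neq1$.
\end{itemize}
We prove the claim for all $\btheta$ that admit such matrices.

Fix a hidden layer $l$. By Carath\'eodory's theorem for cones, there is a non-negative diagonal matrix $D$ with at most $2m^2$ non-zero entries such that $H_l^\top D^2H_l=H_l^\top H_l$ and $\Delta_l^\top D^2\Delta_l=\Delta_l^\top\Delta_l$. Replace $W_l,W_{l+1},\Delta_l$ by $DW_l,W_{l+1}D,D\Delta_l$. This turns $H_l$ into $DH_l$. It preserves $Z_{l+1}=\Delta_{l+1}H_l^\top H_l$ and $W_l^\top\Delta_l=H_{l-1}\Delta_l^\top\Delta_l$, and therefore the three conditions. It also preserves $\norm{W_k}_F^2=\tr(\Delta_k^\top\Delta_kH_{k-1}^\top H_{k-1})$ for every $k$. After deleting zero neurons, we may assume that all widths are at most $2m^2$.

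Now fix the widths, the signs of the entries of all $Z_l$, and the set of examples with $y_i\cn_\btheta(\bx_i)=1$. There are finitely many choices. The corresponding set of pairs $(\btheta,\Delta)$ is semialgebraic, so it has finitely many components, each connected by piecewise smooth paths \citep{bochnak1998}. Along such a path $\inner{W_{l+1}^\top\Delta_{l+1},\dot H_l}=\inner{\Delta_l,\dot Z_l}$, and thus
\[
\inner{\btheta,\dot\btheta}=\sum_l\inner{\Delta_l,\dot W_lH_{l-1}}=\sum_l\Big(\inner{\Delta_l,\dot Z_l}-\inner{W_l^\top\Delta_l,\dot H_{l-1}}\Big)=\inner{\Delta_L,\dot Z_L}=0~.
\]
So $\norm\btheta$ is constant on each component. Finally, $\cn_\btheta$ is $\norm\btheta^L$-Lipschitz, and KKT points satisfy $y_i\cn_\btheta(\bx_i)\ge1$.
\end{proof}

\section{Gradient flow can converge to almost any classifier}

We now let the depth grow. Our assumption on the dataset is that its low-dimensional projections fill a small ball, and that it contains a few linearly independent examples of each class.

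\begin{definition}\label{def:rich}
A dataset with $\norm{\bx_i}\le R$ for all $i$ is \emph{$(R,\eps)$-rich} if there is $\bc\in\reals^d$ with $\norm\bc\le R$ such that:
\begin{enumerate}
\item For every subspace $V$ of dimension at most $7$ and every $\bv\in V$ with $\norm\bv\le1/R$, the orthogonal projection of some $\bx_i-\bc$ on $V$ is within distance $\eps$ of $\bv$.
\item For some six positive and three negative examples, the matrix with columns $\bx_i-\bc$ has $s_9\ge1/R$.
\end{enumerate}
\end{definition}

Next we describe the predictions that we can prescribe. The notion of an exposed point is a quantitative way of saying that the point is outside the convex hull of the inputs, or is one of its vertices.

\begin{definition}
A point $\bx$ with $\norm\bx\le R$ is \emph{exposed} if some unit vector $\bnu$ satisfies $\inner{\bnu,\bx-\bx_i}\ge\norm{\bx-\bx_i}/R$ for all $i$. A \emph{target} is a finite family of disjoint compact sets $K_j$ of exposed points, with labels $y^{(j)}\in\{-1,1\}$. Each $K_j$ may contain at most one training input, whose label must then be $y^{(j)}$. A network \emph{realizes} the target if $y^{(j)}\cn_\btheta(\bx)>0$ for all $j$ and all $\bx\in K_j$.
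\end{definition}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ for which the following holds. Let $R\ge d\ge10$, let $S$ be $(R,R^{-C_0})$-rich, and let $\eta>0$. For all large $L$ there is a depth-$L$ architecture $\ca_L$ of width at most $R^7$, with parameters $\btheta_L$, that has the following property. For every target there is $L_0$ such that for all $L\ge L_0$:
\begin{enumerate}
\item Some rotation $\btheta^*$ of $\btheta_L$ realizes the target and is a local optimum of Problem~(\ref{eq:problem}) in $\ca_L$.
\item We have $\norm{\btheta^*}\le(1+\eta)\norm\btheta$ for every feasible point $\btheta$ of Problem~(\ref{eq:problem}), in every depth-$L$ architecture.
\item In every depth-$L$ architecture whose layers are at least as wide as those of $\ca_L$, there is a non-empty open set of initializations from which gradient flow converges in direction to a KKT point that realizes the target.
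\end{enumerate}
\end{theorem}

We discuss the proof in Section~\ref{sec:idea}. The theorem has several consequences for the study of implicit bias:
\begin{itemize}
\item The dataset is fixed before the target, and the target has no effect on the loss.
\item Every target is reached with positive probability from a Gaussian initialization. Hence, excluding a set of initializations of measure zero does not help.
\item Replacing the KKT conditions by local optimality does not help either, even if we also require a nearly minimal norm. We note that the normalized margin scales as $\norm\btheta^{-L}$, so item~2 does not say that it is nearly maximal.
\item The local optima for different targets are rotations of one another. The proof shows that this rotation preserves the outputs on the training set in a whole neighborhood of the optimum. Thus, norms of the layers, margins and the sharpness of the loss cannot tell them apart.
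\end{itemize}

Random data satisfies the assumptions (see Appendix~\ref{app:random} for the proof):

\begin{lemma}\label{lem:random}
There is a universal constant $C$ such that the following holds. Let $\bx_1,\ldots,\bx_m$ be i.i.d.\ uniform on $\sph$, where $d^C\le m\le e^{d/C}$, and let $R=d$. With probability $1-o_d(1)$, the inputs are at distance at least $\sqrt d$ from each other, every point of the sphere is exposed, and every labeling with at least six examples in each class gives an $(R,R^{-C_0})$-rich dataset.
\end{lemma}

\begin{corollary}\label{cor:sphere}
Consider such a labeled sample, and let $\eta>0$. For each of the following properties, and for every sufficiently large depth and every width at least $d^7$, gradient flow converges in direction from a non-empty open set of initializations to a KKT point with this property:
\begin{enumerate}
\item It agrees with a given measurable classifier $g:\sph\to\{-1,1\}$ on a $1-\eta$ fraction of the sphere.
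\item It is $\frac{\sqrt d}{3}$-robust on the sphere.
\item Every point of the sphere is within distance $\eta$ of points of the sphere with each of the two labels.
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:cor} for the proof. In item~1 the classifier $g$ need not be related to the training labels. Taking it to be the negation of the true labeling gives test error at least $1-\eta$. The radius in item~2 is optimal up to a constant factor, since the sphere has diameter $2\sqrt d$.

A polynomial lower bound on $m$ is necessary. At a KKT point the rows of $W_1$ are spanned by the $\tx_i$. So if $m<d$, then at every depth a point and its reflection through the span of the inputs get the same label.

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:idea}

The full proof is in Appendix~\ref{app:main}.

\subsection{A simple example}

Suppose that a hidden layer holds the vector $(1,\epsilon x,\epsilon^2r)$, where $x$ is the input, $r$ is some feature, and $\epsilon$ is small. Rotate the layer so that its first neuron points in the direction $(-b\epsilon^2,-a\epsilon,1)$ and the other two are close to $(1,\pm1,0)/\sqrt2$. The last two neurons are always active. The first is active iff $r>ax+b$. When the next layer undoes the rotation, it sees $\max\{r,ax+b\}$ in place of $r$, and it sees the same $x$, up to errors of order $\epsilon^2$.

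If $r>ax+b$ on all training examples, then the rotation changes neither the training outputs nor the norm. Hence, a local optimum remains a local optimum, while a max operation is applied to the test points at no cost. Many such layers give a string of max and min operations, and such strings approximate continuous functions \citep{hanin2017}. We call $r$ a \emph{register}.

Rotations are familiar symmetries of linear networks, and ReLU networks are known to have hidden symmetries that preserve their function \citep{grigsby2023}. Here we use rotations that preserve the function only on the training set.

\subsection{Proof overview}

The difficulty is to find a local optimum that contains such layers. They must carry the entire input, together with a much stronger constant and a much weaker register that controls the output. Norm minimization in deep networks favors layers of low rank \citep{timor2023,jacot2023}, so it tends to destroy this structure. The proof has three components:
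\begin{enumerate}
\item We find a region of parameter space that cannot be left while fitting the data, and in which the early layers have full rank.
\item We show that the optimum in this region has the three scales of the example.
\item We use rotations to write the target into a register, and show that the result is stable under gradient flow.
\end{enumerate}

\subsection{A narrow layer traps the network}

We place a layer of width $2$ in the middle of the network. The later layers are positively homogeneous, so the prediction depends only on the ratio $\varphi(\bx)$ of its two coordinates. Two examples with opposite labels cannot have the same ratio, so they cannot exchange places while the network fits the data. We choose a reference function $\varphi^0$ along which the labels alternate $+,-,+$ at three different levels. The order constraints then fix three level sets of $\varphi$, up to a small error. By richness, this determines all the non-linear neurons before the narrow layer. In particular, the rank of the early layers cannot drop.

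\subsection{Margin maximization creates three scales}

The network has three long blocks. The first carries the constant, the $d$ inputs and $p$ registers. In the second the registers have been merged into one coordinate, and in the third they have also been merged with the inputs. Amplifying a signal costs less Frobenius norm when it occupies fewer coordinates. Therefore, the optimum lets the registers and the inputs decay at different rates in the first block, and amplifies them after they are merged. We make this precise using the balancedness of linear layers \citep{arora2018,du2018} and five inequalities between singular values, which we show are all tight up to constant factors.

\subsection{Gradient flow stays near a local optimum}

Our local optima are not isolated, and the target is stored in their flat directions. So we must show that gradient flow does not drift along these directions. We adapt the length estimate of \cite{ji2020} to show that every local optimum of Problem~(\ref{eq:problem}) is stable.

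\section{Discussion}

For depth-$2$ networks, the KKT conditions can imply both generalization and non-robustness. We showed that for sufficiently deep networks on rich datasets they imply neither, and that the same holds for local optimality. A guarantee that holds at every depth must use more information, such as the distribution of the initialization.

Several questions remain. First, how deep must the network be for a given target, and what can be said at moderate depth? Second, our exponent in $m\ge d^C$ is large, and we do not know whether a nearly linear sample suffices. Third, we do not control the predictions inside the convex hull of the data, and hence our robust networks are only shown to be robust along the sphere. Finally, our results do not address exact global optima, or the limits reached with high probability from standard initializations.

\appendix

\section{Preliminaries on the KKT conditions and other tools}\label{app:KKT}

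For a locally Lipschitz $f$, the Clarke subdifferential $\partial^\circ f(\btheta)$ is the convex hull of the limits of $\nabla f(\btheta_k)$ over sequences $\btheta_k\to\btheta$ of points of differentiability. A feasible $\btheta$ is a KKT point of Problem~(\ref{eq:problem}) if $\btheta\in\sum_i\lambda_iy_i\partial^\circ_\btheta\cn_\btheta(\bx_i)$, where $\lambda_i\ge0$, and $\lambda_i=0$ unless $y_i\cn_\btheta(\bx_i)=1$. By the chain rule, every $\bg\in\partial^\circ_\btheta\cn_\btheta(\bx)$ is a convex combination of backpropagation gradients with $\sigma'(0)\in[0,1]$. In particular, $\inner{\bg,\btheta}=L\cn_\btheta(\bx)$.

We use three known results. Here ``definable'' refers to the o-minimal structure of the real field with the exponential function.
\begin{itemize}
\item \emph{Gel'fand--Naimark inequality} \citep[Chapter III]{bhatia1997}. For square matrices $X,Y$ and indices $i_1<\dots<i_k$, we have $\prod_{j\le k}s_{i_j}(XY)\le\prod_{j\le k}s_j(X)s_{i_j}(Y)$.
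\item \emph{Chain rule along curves} \citep{davis2020}. If $f$ is locally Lipschitz and definable and $\btheta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}f(\btheta)=\inner{\bg,\dot\btheta}$ for all $\bg\in\partial^\circ f(\btheta)$.
\item \emph{Kurdyka--\L ojasiewicz inequality} \citep{bolte2007}. Let $f$ be lower semicontinuous and definable, and let $U$ be bounded and definable. There are $e_0>0$ and a continuous, strictly increasing $\Psi$ on $[0,e_0)$, which is $C^1$ on $(0,e_0)$ and has $\Psi(0)=0$, such that $\Psi'(f(\bz))\norm\bg\ge1$ whenever $\bz\in U$, $0<f(\bz)<e_0$ and $\bg\in\partial^\circ f(\bz)$.
\end{itemize}

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Take $\bc=\zero$ and $\eps=d^{-C_0}$. With probability at least $1-m^2e^{-d/200}$ we have $|\inner{\bx_i,\bx_j}|\le d/10$ for all $i\ne j$. Then all distances are at least $\sqrt d$, and the Gram matrix of any nine inputs has eigenvalues at least $d/5$.

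The condition in item~1 of Definition~\ref{def:rich} asks for an input in a set defined by one quadratic inequality. These sets have VC dimension $\co(d^2)$. Each has probability $\Omega(\eps^7)$, since a marginal of dimension at most $7$ has density $\Omega(1)$ on the unit ball. By the $\eps$-net theorem \citep{haussler1987}, $\co(d^2\eps^{-7}\log(1/\eps))$ samples hit all of them with probability $1-o_d(1)$.

Finally, let $\bx$ be on the sphere, let $\bx_i$ be a nearest input, and let $\be=(\bx-\bx_i)/\norm{\bx-\bx_i}$, with $\be=\zero$ if $\bx=\bx_i$. For every $j$ we have $\inner{\bx/\sqrt d,\bx-\bx_j}=\norm{\bx-\bx_j}^2/(2\sqrt d)$. For $j\ne i$ this is at least $\norm{\bx-\bx_j}/4$, because $\norm{\bx-\bx_j}\ge\sqrt d/2$. So the unit vector $\bnu$ in the direction of $\bx/\sqrt d+\be/8$ satisfies $\inner{\bnu,\bx-\bx_j}\ge\norm{\bx-\bx_j}/9$ for all $j$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

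Let $p=\lceil R^6\rceil$ and $n=d+1+p$. Let $\kappa=R^{-C_1}$, $\delta=R^{-C_2}$ and $\eps=R^{-C_0}$, where the universal constants $C_1,C_2,C_0$ are chosen sufficiently large in this order. We write $\co_R(t)$ for a quantity of norm at most $R^Ct$, where $C$ depends only on $C_1$. The norm of an affine function is that of its coefficient vector. In contrast, $\co(\cdot)$, $o(\cdot)$ and $\asymp$ refer to $L\to\infty$ with $S$ and $\eta$ fixed. All inputs $\bx$ satisfy $\norm\bx\le R$.

\subsection{The order of the examples determines the non-linear neurons}

Let $J=\{1,\ldots,2p-1+d\}$, and partition it into \emph{levels} $J_1,J_2,J_3$ of sizes $p$, $p-1$ and $d$. A \emph{skeleton} $\zeta=(\bw_j,c_{jk},\bu_j,B)$ defines
\[
h_j(\bx)=\sigma\Big(\inner{\bw_j,\tx}+\sum_kc_{jk}h_k(\bx)\Big)~,\qquad\bb(\bx)=B\tx+\sum_{j\in J}\bu_jh_j(\bx)\in\reals^2~,\qquad\varphi=b_2/b_1~,
\]
where $k$ ranges over the levels below that of $j$. For an invertible $2\times2$ matrix $T$ and numbers $\rho_j>0$, the skeleton $(\rho_j\bw_j,\rho_jc_{jk}/\rho_k,T\bu_j/\rho_j,TB)$ computes $\rho_jh_j$ and $T\bb$. We call it \emph{equivalent} to $\zeta$.

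We now define a reference skeleton $\zeta^0$. Name the nine examples of Definition~\ref{def:rich} $\bx_{a,k}$, where $a,k\in\{-1,0,1\}$ and the negative ones have $k=0$. Let $\tau=1/(4R)$. The equations $\inner{\bff_1,\bx_{a,k}-\bc}=a\tau$ have a solution of norm at most $3\tau R<1$. Since $d\ge10$, they have a solution of norm exactly $1$. Complete it to an orthonormal basis $\bff_1,\ldots,\bff_d$, and let $z_k(\bx)=\inner{\bff_k,\bx-\bc}$. In $\zeta^0$:
\begin{itemize}
\item We set $\inner{\bw_j,\tx}=\sum_{k=0}^4(j/|J|)^kz_{k+2}(\bx)$. For each $k\notin\{2,\ldots,6\}$ we add $\kappa z_k(\bx)$ to a different neuron of $J_3$.
\item For $i<p$, the $i$-th neuron of $J_2$ reads the $i$-th neuron of $J_1$ with coefficient $\kappa$. All other $c_{jk}$ are zero.
\item We set $\bu_j=(0,\kappa)$ and $B\tx=(1,\inner{\bff_1+\bff_0,\bx-\bc})$.
\end{itemize}
The correction $\bff_0$ is chosen so that $\varphi^0(\bx_{a,k})$ is within $\eps/10$ of $a\tau+k\eps/2$, and so that $\varphi^0$ is injective on the training inputs. Since $h_j\le6R$, we can take $\norm{\bff_0}\le20\kappa|J|R^2$. Thus $|\varphi^0|\le3R$.

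The five unmodified neurons of $J_3$ form a Vandermonde system in $z_2,\ldots,z_6$, and the other neurons of $J_3$ then determine the remaining $z_k$. Hence:
\begin{equation}\label{eq:span}
\text{the matrix with rows $\be_0$ and $(\bw^0_j)_{j\in J_3}$ has an inverse of norm }\co_R(1)~.
\end{equation}

The weights lie on the moment curve, so the standard argument for neighborly polytopes lets us activate any two neurons alone. For $A\subseteq J$ with $|A|\le2$, consider the polynomial
\[
P_A(t)=-\prod_{j\in A}\Big((t-j/|J|)^2-\frac1{4|J|^2}\Big)~.
\]
It has degree at most $4$, and its coefficient vector has norm at most $16$. The value $P_A(j/|J|)$ is positive iff $j\in A$, and its absolute value is at least $1/(16|J|^4)$. Let $\bv_A\in\spn(\bff_2,\ldots,\bff_6)$ have as coordinates the coefficients of $P_A$ divided by $64R$, so $\norm{\bv_A}\le\tau$. Let $X_A$ be the set of inputs for which the projection of $\bx-\bc$ on this span is within $r_0=1/(10^4R|J|^4)$ of $\bv_A$.

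By the choice of $\kappa$ and $\delta$, in every skeleton within $\co_R(\delta)$ of $\zeta^0$ the set of active neurons on $X_A$ is exactly $A$. Thus $\bb=\Lambda_A\tx$ on $X_A$ for a matrix $\Lambda_A$. For $\zeta^0$ we write $\Lambda^0_A\tx=(1,\varphi^0_A(\bx))$. By the choice of $\kappa$, the affine function $\varphi_A^0-z_1$ and its gradient are bounded by $\tau/10$ on the ball of radius $2R$.

A skeleton within $\co_R(\delta)$ of $\zeta^0$ has $b_1>0$. We call it \emph{ordered} if $\varphi(\bx_i)<\varphi(\bx_{i'})$ whenever $y_i\ne y_{i'}$ and $\varphi^0(\bx_i)<\varphi^0(\bx_{i'})$.

\begin{lemma}\label{lem:lock}
Every ordered skeleton within $\delta$ of $\zeta^0$ is equivalent to an ordered skeleton within $\co_R(\eps)\le\delta/2$ of $\zeta^0$.
\end{lemma}
\begin{proof}
We have $\varphi(\bx_{a,0})=a\tau+\co_R(\delta)$ for the three values of $a$. A matrix $T=I+\co_R(\delta)$ acts on $\varphi$ as an increasing M\"obius map, and we may use it to assume that $\varphi(\bx_{a,0})=a\tau$.

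Suppose that $\varphi^0(\bx_i)>a\tau+\eps$. If $y_i=1$ then $\varphi(\bx_i)>\varphi(\bx_{a,0})$, and if $y_i=-1$ then $\varphi(\bx_i)>\varphi(\bx_{a,1})>\varphi(\bx_{a,0})$. In both cases $\varphi(\bx_i)>a\tau$. Symmetrically, $\varphi^0(\bx_i)<a\tau-\eps$ implies $\varphi(\bx_i)<a\tau$.

Fix $A$ and $a$, and consider the affine functions $\chi=\varphi^0_A-a\tau$ and $\psi(\bx)=(-a\tau,1)\Lambda_A\tx$. By the above, they have the same sign at each training input in $X_A$ with $|\chi|>\eps$. Let $V=\spn(\bff_2,\ldots,\bff_6,\nabla\chi,\nabla\psi)$. Move from $\bv_A$ along the component of $\nabla\chi$ orthogonal to $\bff_2,\ldots,\bff_6$, until reaching $\bv^*\in V$ with $\chi(\bc+\bv^*)=0$. Then $\norm{\bv^*}\le3\tau$.

Let $\bv\in V$ satisfy $\norm{\bv-\bv^*}\le r_0/2$ and $\chi(\bc+\bv)=0$. Richness gives two training inputs for which the projections of $\bx_i-\bc$ on $V$ are within $\eps$ of $\bv\pm4\eps\nabla\chi$. Both are in $X_A$, and they satisfy $\chi>\eps$ and $\chi<-\eps$ respectively. So $\psi$ changes sign between them, and $\psi(\bc+\bv)=\co_R(\eps)$. These points $\bv$ form a ball of radius $r_0/2$ in a hyperplane of $V$. Therefore $\psi=\lambda_a\chi+\co_R(\eps)$ for a scalar $\lambda_a$.

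The second difference of $\psi$ in $a$ is zero, so $(\lambda_1+\lambda_{-1}-2\lambda_0)\varphi_A^0-\tau(\lambda_1-\lambda_{-1})=\co_R(\eps)$. Hence the three scalars agree up to $\co_R(\eps)$, and
\[
\Lambda_A=\lambda_A\Lambda^0_A+\co_R(\eps)\quad\text{for some }\lambda_A=1+\co_R(\delta)~.
\]
Rescale $\bb$ so that $\lambda_\emptyset=1$, and rescale the neurons so that $u_{j,2}=\kappa$. Then $B=\Lambda_\emptyset=B^0+\co_R(\eps)$.

Next, $\Lambda_{\{j\}}-\Lambda_\emptyset=\bu_j\bw_j^\top$. Its first row gives $u_{j,1}\bw_j=(\lambda_{\{j\}}-1)\be_0+\co_R(\eps)$. The part of $\bw_j$ orthogonal to $\be_0$ has norm at least $1/2$. So $u_{j,1}$ and $\lambda_{\{j\}}-1$ are $\co_R(\eps)$, and the second row gives $\bw_j=\bw_j^0+\co_R(\eps)$.

Finally, if $k$ is in a lower level than $j$, then $\Lambda_{\{j,k\}}-\Lambda_{\{j\}}-\Lambda_{\{k\}}+\Lambda_\emptyset=c_{jk}\bu_j\bw_k^\top$. The first row gives $\lambda_{\{j,k\}}=1+\co_R(\eps)$, and the second gives $c_{jk}=c^0_{jk}+\co_R(\eps)$.
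\end{proof}

\subsection{The architecture and the optimum}

For positive integers $k_1,k_3$, define positive numbers $F_0,F_1,F_2,G$ by
\[
F_2=F_1p^{-1/(k_1+1)}~,\qquad G=dF_1+pF_2~,\qquad F_0=G\,(F_1/G)^{\frac{k_1+1}{k_1+1+k_3}}~,\qquad F_0+G=1~.
\]
Fix $k_1$ so large that $F_2\ge(1-\eps)F_1$. As $k_3\to\infty$ we have $F_0/G\to1$. So we can fix $k_3$ such that
\begin{equation}\label{eq:F}
G>F_0>pF_2>F_1>F_2\qquad\text{and}\qquad1/F_0<2(1+\eta)~.
\end{equation}
Note that $F_1/F_0\le2/p$ and $1/F_2=\co_R(1)$. For an integer $N_2$, let $N_1=k_1N_2$, $N_3=k_3N_2$ and $N=N_1+N_2+N_3$. Then
\begin{equation}\label{eq:paths}
F_2^{N_1}(pF_2)^{N_2}=F_1^{N_1+N_2}\qquad\text{and}\qquad F_1^{N_1+N_2}G^{N_3}=F_0^N~.
\end{equation}

The architecture $\ca_L$ consists of the following parts, in this order:
\begin{itemize}
\item A first layer of width $n$, which contains the neurons $J_1$.
\item \emph{Block 1}: $N_1$ layers of width $n$. The last one contains the neurons $J_2$.
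\item \emph{Block 2}: $N_2$ layers of width $d+2$. The last one contains the neurons $J_3$.
\item The \emph{bottleneck}: one layer of width $2$.
\item \emph{Block 3}: $N_3$ layers of width $2$.
\item The \emph{head}: at least $m$ layers of width $5$, followed by the output neuron.
\end{itemize}
We take $N_2$ as large as possible given $L$, so the head has $\co(1)$ layers. The neurons outside $J$, up to and including the bottleneck, are called \emph{passive}.

Let $\bar\cn_\btheta$ be the \emph{linearized} network, in which passive neurons have the identity activation. Eliminating the passive neurons shows that its bottleneck is computed by a skeleton $\zeta(\btheta)$, which is polynomial in $\btheta$. Let
\[
\Gamma(\btheta)=\frac{\min_iy_i\bar\cn_\btheta(\bx_i)}{\prod_l\norm{W_l}_F}~.
\]
Let $\Omega$ be the set of $\btheta$ such that $\Gamma(\btheta)>0$ and $\zeta(\btheta)$ is equivalent to an ordered skeleton at distance less than $\delta$ from $\zeta^0$. This set is open. It is invariant under positive rescaling of layers and of neurons, and under a linear change of basis of the passive neurons in a layer.

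\begin{lemma}\label{lem:exists}
The function $\Gamma$ attains its maximum on $\Omega$, and $\log\max_\Omega\Gamma\ge\frac N2\log F_0-\co(1)$.
\end{lemma}
\begin{proof}
We first implement $\zeta^0$. The first layer computes $(1,\bx,(h_j)_{j\in J_1})$. Block~1 applies $\diag(\sqrt{F_0},\sqrt{F_1}I_d,\sqrt{F_2}I_p)$ in all layers but the last. With $\mu_k=F_k^{N_1/2}$, its last layer computes $\mu_0$, $\mu_1\bx$, $\mu_2\sum_{j\in J_1}h_j$, and $\mu_2h_j$ for $j\in J_2$. This needs only bounded weights, because $\mu_2\le\mu_1\le\mu_0$.

The first layer of block~2 computes $(\mu_0,\mu_1\bx,\mu_2\sum_{j\in J_1\cup J_2}h_j)$. The next $N_2-2$ layers apply $\diag(\sqrt{F_0},\sqrt{F_1}I_d,\sqrt{pF_2})$. Let $\mu'_k=F_k^{(N_1+N_2)/2}$. By Eq.~(\ref{eq:paths}), the constant now has scale $\asymp\mu_0'$, and the other coordinates have scale $\asymp\mu_1'$. So with bounded weights, the next two layers compute $\mu_1'h_j$ for $j\in J_3$, and then the bottleneck vector $(\mu'_0,\mu_1't)$, where $t=\varphi^0+4R>0$.

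Block~3 applies $\diag(\sqrt{F_0},\sqrt G)$ and outputs $F_0^{N/2}(1,t)$. The labels are interpolated by a function $a_0+\sum_{i<m}a_i\sigma(t-t_i)$. The head computes it one term per layer, keeping $1$, $t$, the new term, and the sums of the positive and of the negative terms so far.

All the diagonal matrices above have Frobenius norm $1$, and there are $\co(1)$ other layers, each of norm $\co(1)$. This gives a point of $\Omega$ with the stated bound.

Now take a maximizing sequence with all $\norm{W_l}_F=1$. By Lemma~\ref{lem:lock}, its skeletons are obtained from ordered skeletons within $\delta/2$ of $\zeta^0$ by some $T$ and $\rho_j$. Pass to a subsequence along which the parameters converge to $\btheta$ and these ordered skeletons converge to $\zeta$. Then $\Gamma(\btheta)>0$. The matrices $T$ converge too, since $B$ has rank $2$.

The layers after the bottleneck are positively homogeneous. If the limit $T$ were singular, the prediction on the training inputs would be determined by the sign of an affine function of $\varphi$ that does not vanish on them. This contradicts the labels $+,-,+$ of $\bx_{0,-1},\bx_{0,0},\bx_{0,1}$. So $T$ is invertible. Since $\rho_j\bw_j$ and $T\bu_j/\rho_j$ are bounded, the $\rho_j$ stay away from $0$ and $\infty$. Hence $\zeta(\btheta)$ is equivalent to $\zeta$. Finally, $\zeta$ is ordered, since examples with equal $\varphi$ get the same prediction. Thus $\btheta\in\Omega$.
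\end{proof}

For each $L$ we fix a maximizer $\btheta$ with all $\norm{W_l}_F=1$, write $\Gamma=\Gamma(\btheta)$, and set $\btheta_L=\Gamma^{-1/L}\btheta$. From now on, $\zeta$, $h_j$, $\bb$ and $\varphi$ refer to the equivalent skeleton within $\co_R(\eps)$ of $\zeta^0$. The linearized network computes $\rho_jh_j$ and $T\bb$.

\subsection{The optimum has three scales}

Let $\bxi(\bx)=(\tx,(h_j(\bx))_{j\in J_1})\in\reals^n$. We call it the \emph{state}, and call its last $p$ coordinates \emph{registers}. The first layer outputs $Q\bxi$, where $Q=U\oplus\diag(\rho_j)_{j\in J_1}$ and $U$ holds the weights of the passive neurons. Note that $\norm Q=\co(1)$. We regard all later quantities, including $\bb$ and $\varphi$, as functions of an arbitrary state $\bxi\in\reals^n$. Let $A_k$ be the product of the matrices of block $k$, and let $\Sigma=W_2^\top W_2$.

The product $\prod_l\norm{W_l}_F$ is stationary under changes of basis of passive neurons and under rescaling of neurons. This has two consequences:
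\begin{itemize}
\item $UU^\top$ is the top-left $(d+1)\times(d+1)$ block of $\Sigma$, and $\rho_j^2\norm{\bw_j}^2$ is the diagonal entry of $\Sigma$ that corresponds to $j\in J_1$.
\item $W_lW_l^\top=W_{l+1}^\top W_{l+1}$ for consecutive matrices within block~1, and within block~2. So for $k=1,2$ we have $s_i(A_k)=s_i(W_l)^{N_k}$ for every matrix $W_l$ of block $k$. After rotating passive neurons, all matrices of block~1 but the last equal $\Sigma^{1/2}$.
\end{itemize}

Let $\bg(\bxi)\in\reals^{d+2}$ consist of the inputs to the neurons $J_3$ in the skeleton, followed by $\bb-\sum_{j\in J_3}\bu_jh_j$. It has the form
\[
\bg(\bxi)=M_0\bxi+\sum_{j\in J_2}\ba_j\,\sigma(\inner{\bz_j,\bxi})~.
\]
Let $M_j=\ba_j\bz_j^\top$ for $j\in J_2$. In $\zeta^0$, Eq.~(\ref{eq:span}) shows that the first $d+1$ coordinates of $M_0\bxi$ are an invertible function of the first $d+1$ coordinates of $\bxi$. Given these, the last coordinate determines the sum of the registers, and the vectors $M_j\bxi$ determine the first $p-1$ registers. Thus $M_0$ has a right inverse of norm $\co_R(1)$, and $\norm\bxi=\co_R(\max_{j\in\{0\}\cup J_2}\norm{M_j\bxi})$. The same holds for $\zeta$.

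The actual input to the last layer of block~2 is $T_2\bg$, where $T_2=\diag(\rho_j)_{j\in J_3}\oplus V^{-1}T$. Here $V$ holds the bottleneck's weights on the two passive neurons, and it is invertible because $TB$ has rank $2$. The other columns of the bottleneck's weight matrix are $T\bu_j/\rho_j$. Hence
\begin{equation}\label{eq:T2}
\rho_j\ge\norm{T\bu_j}\ \text{ for }j\in J_3~,\qquad s_1(T)\le s_1(T_2)~,\qquad s_2(T)=\co(s_{d+2}(T_2))~.
\end{equation}
In the last layer of block~1, let $P_0$ be the projection on the passive neurons and $P_j$ the projection on neuron $j$. By the definition of $\zeta(\btheta)$,
\begin{equation}\label{eq:factor}
T_2M_j=A_2P_jA_1Q\qquad\text{for }j\in\{0\}\cup J_2~.
\end{equation}
In particular, $A_2$ is onto. Let $H=A_2^+T_2$, where $A_2^+$ is the pseudoinverse. Then $T_2=A_2H$ and $\norm{HM_j\bxi}\le\norm{A_1Q\bxi}$ for all $j$ and $\bxi$. The two properties of the matrices $M_j$ now give
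\begin{equation}\label{eq:H}
s_i(H)=\co(s_i(A_1))\ \text{ for }i\le d+1~,\qquad s_{d+2}(H)=\co(s_n(A_1))~.
\end{equation}

\begin{lemma}\label{lem:block3}
We have $\Gamma=\co(s_2(A_3T))$.
\end{lemma}
\begin{proof}
Let $\bv_1,\ldots,\bv_4$ be the bottleneck vectors of $\bx_{-1,-1},\bx_{-1,0},\bx_{-1,1},\bx_{0,0}$. Their labels alternate, and each of $\bv_2,\bv_3$ is a strictly positive combination of its two neighbors. Let $W$ be the next matrix. If a neuron has a non-positive input at $\bv_2$ or $\bv_3$, then it has one at a neighbor too. Two examples with opposite labels are then mapped to a single ray, which is impossible. So $W\bv_2$ and $W\bv_3$ are strictly positive.

Suppose that $W\bv_1$ has a negative coordinate, say the first. Its second coordinate is positive, since $\sigma(W\bv_1)\ne\zero$. So $W\bv_1=a\,\sigma(W\bv_1)-a'W\bv_3$ with $a,a'>0$. Then $W\bv_2$ is a combination of $\sigma(W\bv_1)$ and $W\bv_3$ in which the first coefficient is positive. The second coefficient is also positive, as the first coordinate shows. The same applies to $\bv_4$. Hence the four images satisfy the same assumptions, and by induction block~3 is linear on $\bv_2$ and $\bv_3$.

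The head is $1$-Lipschitz and positively homogeneous. So each of the non-negative vectors $A_3\bv_2,A_3\bv_3$ is at distance at least $\Gamma$ from the ray, and hence from the line, spanned by the other. Thus $s_2([A_3\bv_2,A_3\bv_3])\ge\Gamma/\sqrt2$. This matrix is $A_3T$ times a bounded matrix.
\end{proof}

\begin{lemma}\label{lem:scales}
As $L\to\infty$, the eigenvalues of $\Sigma$ converge to $F_0$ (once), $F_1$ ($d$ times) and $F_2$ ($p$ times). Moreover,
\[
\norm T\asymp\norm{A_1}\norm{A_2}~,\qquad s_2(T)=o(\norm T)~,\qquad s_{d+1}(H)\asymp s_{d+1}(A_1)~,\qquad\Gamma\asymp s_2(T)\prod_{\text{block 3}}\norm{W_l}~,
\]
and $\rho_j\asymp s_2(T)$ for $j\in J_3$.
\end{lemma}
\begin{proof}
Let $\alpha_i=\log s_i(A_1)$, $\beta_i=\log s_i(A_2)$, $t_i=\log s_i(T)$, and $\gamma_i=\sum_{\text{block 3}}\log s_i(W_l)$. Apply the Gel'fand--Naimark inequality to $T_2=A_2H$, with $A_2$ restricted to the range of $H$, for the index sets $\{1\}$, $\{1,d+2\}$ and $\{1,\ldots,d+2\}$. With Eq.~(\ref{eq:T2}) and~(\ref{eq:H}), this gives the first three inequalities below. The last two follow from Lemma~\ref{lem:block3}. Each holds up to an additive $\co(1)$.
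\begin{align*}
t_1&\le\alpha_1+\beta_1&&(\text{weight }F_0-pF_2)\\
t_1+t_2&\le\alpha_1+\alpha_n+\beta_1+\beta_2&&(\text{weight }pF_2-F_1)\\
t_1+(d+1)t_2&\le\textstyle\sum_{i\le d+1}\alpha_i+\alpha_n+\sum_{i\le d+2}\beta_i&&(\text{weight }F_1)\\
\log\Gamma&\le\gamma_1+t_2&&(\text{weight }G-F_0)\\
2\log\Gamma&\le\gamma_1+\gamma_2+t_1+t_2&&(\text{weight }F_0)
\end{align*}
The weights are positive by Eq.~(\ref{eq:F}). In the weighted sum, $t_1$ and $t_2$ cancel. Using $p\alpha_n\le\sum_{i>d+1}\alpha_i$, we get
\begin{align*}
\log\Gamma\le{}&\Big[F_0\alpha_1+F_1\sum_{i=2}^{d+1}\alpha_i+F_2\sum_{i>d+1}\alpha_i\Big]+\Big[F_0\beta_1+pF_2\beta_2+F_1\sum_{i>2}\beta_i\Big]\\
&+\big[G\gamma_1+F_0\gamma_2\big]+\co(1)~.
\end{align*}
The coefficients in each bracket form a probability vector $(f_i)$, and so do the squared singular values of each layer. A layer contributes
\[
\tfrac12\sum_if_i\log s_i(W_l)^2=\tfrac12\sum_if_i\log f_i-\tfrac12\mathrm{KL}\big(f\,\|\,s(W_l)^2\big)~.
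\]
By Eq.~(\ref{eq:paths}), the first terms sum to $\frac N2\log F_0$ over the three blocks. This matches the lower bound of Lemma~\ref{lem:exists}. Therefore, the KL divergences sum to $\co(1)$, and all five inequalities are equalities up to $\co(1)$.

The $N_1$ divergences in block~1 are equal, so they tend to zero. This gives the eigenvalues of $\Sigma$. The first and fourth equalities give the claims on $\norm T$ and $\Gamma$. The first two give $t_1-t_2\ge\alpha_1-\alpha_n-\co(1)\to\infty$. The third inequality was derived from $|\det T_2|=|\det(V^{-1}T)|\prod_{j\in J_3}\rho_j\le\prod_is_i(A_2)s_i(H)$ by bounding each factor. So each of these bounds is tight up to a constant, which gives the claims on $\rho_j$ and $H$.
\end{proof}

It suffices to show that every sequence of depths tending to infinity has a subsequence along which the conclusions of the theorem eventually hold. We may therefore assume that $\zeta$, $Q$, $\Sigma$, and the right singular vectors of $\Sigma$, $T$ and $H$ converge. The expressions for $UU^\top$ and $\rho_j$ show that $\norm Q,\norm{Q^{-1}}=\co_R(1)$ for large $L$.

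Let $\bv_1$ be the top unit eigenvector of $\Sigma$, and let $\bv=Q^\top\bv_1/\norm{Q^\top\bv_1}$. Let $\cw$ be the preimage under $Q$ of the span of the last $p$ eigenvectors, so $\bv\perp\cw$. Let $\blam$ be the top right singular vector of $T$.

\begin{lemma}\label{lem:directions}
In the limit, with a suitable choice of signs, $\blam=(1,0)+\co_R(\eps)$ and $\bv=\be_0+\co_R(\eps)$. Moreover, $\cw$ is the kernel of a matrix $\Pi=[I_{d+1},E]$ with $E=\co_R(\eps)$.
\end{lemma}
\begin{proof}
For $j\in J_3$ we have $\norm{T\bu_j}\le\rho_j=o(\norm T)$. So in the limit $\blam$ is orthogonal to $\bu_j=(0,\kappa)+\co_R(\eps)$.

Let $M'$ consist of the last two rows of $M_0$. By Eq.~(\ref{eq:factor}), $\norm{TM'\bxi}\le\norm{A_2}\norm{A_1Q\bxi}$. This is $o(\norm T)$ for unit vectors $\bxi\perp\bv$. So in the limit $\bv$ is parallel to $M'^\top\blam=\be_0+\co_R(\eps)$.

For a unit vector $\bxi\in\cw$ we have $\norm{HM_j\bxi}=\co(s_{d+2}(A_1))=o(s_{d+1}(H))$. So in the limit all the spaces $M_j\cw$ lie in one line, spanned by the last right singular vector of $H$. Since $\dim\cw\ge2$, some non-zero $\bxi\in\cw$ has $M_0\bxi=\zero$. Then $M_j\bxi\ne\zero$ for some $j\in J_2$, so the line is spanned by $\ba_j$. Comparing dimensions, $\cw=M_0^{-1}(\spn\ba_j)$. In $\zeta^0$, the vector $\ba_j$ is $\kappa$ times the last basis vector. Thus $\cw$ is defined by $d+1$ equations with matrix $[X,0]+\co_R(\eps)$, where $X$ is the matrix from Eq.~(\ref{eq:span}).
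\end{proof}

\begin{lemma}\label{lem:readout}
There is $\eta_0>0$ such that the following holds for all large $L$. If a state $\bxi$ satisfies $b_1(\bxi)>0$ and $|\varphi(\bxi)-\varphi(\bx_i)|\le\eta_0$, then the output of the linearized network on $\bxi$ is non-zero and has sign $y_i$.
\end{lemma}
\begin{proof}
Rescale $\bb(\bxi)$ and $\bb(\bx_i)$ to have inner product $1$ with $\blam$. For $\eta_0\le1$, Lemma~\ref{lem:directions} shows that both factors are positive and that the second is at least $1/2$. The rescaled vectors differ by a vector orthogonal to $\blam$ of length $\co(\eta_0)$. So the outputs differ by $\co(\eta_0s_2(T)\prod_{\text{block 3}}\norm{W_l})=\co(\eta_0\Gamma)$. The second output has sign $y_i$ and absolute value at least $\Gamma/2$.
\end{proof}

\subsection{The passive neurons can be made active}

Rotating passive neurons does not affect the linearized network. We now choose rotations for which it agrees with the ReLU network.

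\begin{lemma}\label{lem:frame}
There is an orthogonal matrix that maps every vector $(1,\bz)\in\reals^{1+k}$ with $\norm\bz_\infty\le1/(2\sqrt k)$ to a strictly positive vector.
\end{lemma}
\begin{proof}
Let $\bw=(1,\ldots,1)/\sqrt k$ and $t=\inner{\bz,\bw}\in[-\frac12,\frac12]$. Rotate by $45^\circ$ in the plane of $(1,\zero)$ and $(0,\bw)$. The image is $\big(\frac{1-t}{\sqrt2},\,\bz+(\frac{1+t}{\sqrt2}-t)\bw\big)$, and $\frac{1+t}{\sqrt2}-t>\frac12$.
\end{proof}

The \emph{limit network} is the infinite sequence of layers in which layer $l$ holds $\Sigma^{(l-1)/2}Q\bxi$, with the limiting values of $\zeta$, $Q$ and $\Sigma$.

\begin{lemma}\label{lem:early}
In each layer of the limit network, the passive neurons can be rotated to be strictly positive for all inputs with $\norm\bx\le R$.
\end{lemma}
\begin{proof}
We have $\Sigma=F_1I+(F_0-F_1)\bv_1\bv_1^\top+\co_R(\eps)$. Since $Q$ is block diagonal, Lemma~\ref{lem:directions} gives $\bv_1=(\bu,\zero)+\co_R(\eps)$, where $\bu$ is the unit vector in the direction of $U^{-\top}\be_0$. Hence $UU^\top=F_1I+(F_0-F_1)\bu\bu^\top+\co_R(\eps)$.

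Write $U=(UU^\top)^{1/2}O$ with $O$ orthogonal. The vector $U^\top\bu=\sqrt{F_0}\,O^\top\bu+\co_R(\eps)$ is a positive multiple of $\be_0$. So after rotating by $O^\top$ we have $\bv_1=\be_0+\co_R(\eps)$ and $U=\diag(\sqrt{F_0},\sqrt{F_1}I_d)+\co_R(\eps)$. Also, $\rho_j\norm{\bw_j}=\sqrt{F_1}+\co_R(\eps)$ for $j\in J_1$. The top eigenvalue of $\Sigma$ is exactly $F_0$, so uniformly in $l$,
\[
F_0^{-l/2}\,\Sigma^{(l-1)/2}Q\bxi(\bx)=\big(1,(F_1/F_0)^{l/2}\bz\big)+\co_R(\eps)~,\quad\text{where }\bz=\big(\bx,(h_j(\bx)/\norm{\bw_j})_{j\in J_1}\big)~.
\]
Here $\norm\bz_\infty\le2R$ and $F_1/F_0\le2/p$. For $l=1$, apply Lemma~\ref{lem:frame} to the $d+1$ passive neurons, using $2R\sqrt{2/p}\le1/(4\sqrt d)$. For $l\ge2$, apply it to the whole layer, using $4R/p\le1/(4\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:late}
Let $\Xi$ be a compact set of states on which $\inner{\bv,\bxi}>0$, for the limiting $\bv$. There is $l_1$ such that the following holds for all large $L$. In each layer from $l_1$ up to and including the bottleneck, the passive neurons of the linearized network can be rotated to be strictly positive for all $\bxi\in\Xi$.
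\end{lemma}
\begin{proof}
By Lemma~\ref{lem:frame}, it suffices to show that in each layer the vectors of passive neurons make a sufficiently small angle with a common direction. In block~1, except for its last layer, the angle with $\bv_1$ decays geometrically in $l$, uniformly in $L$.

The input to the last layer of block~1 is $\norm{A_1}(\inner{\bv_1,Q\bxi}\bo+o(1))$ for a unit vector $\bo$. For $j\in J_2$, row $j$ of $A_1Q$ is parallel to $\bz_j$, whose direction is bounded away from $\pm\bv$. So $o_j\to0$, and the output of this layer has the same form.

The passive neurons in the $k$-th layer of block~2 are obtained from this output by a matrix $X$ with $\norm X\le\norm{A_2}^{k/N_2}$. A further matrix of norm at most $\norm{A_2}^{1-k/N_2}$ maps them to $T(\bb-\sum_{j\in J_3}\bu_jh_j)$. At a training input, this vector has norm $\asymp\norm T\asymp\norm{A_1}\norm{A_2}$, by Lemmas~\ref{lem:scales} and~\ref{lem:directions}. Hence $\norm{X\bo}\asymp\norm{A_2}^{k/N_2}$, uniformly in $k$. So on all of $\Xi$ the angle with $X\bo$ is $o(1)$. The same argument applies to the bottleneck, with $VX$ in place of $X$ for $k=N_2$, since $T\bu_j=o(\norm T)$ for $j\in J_3$.
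\end{proof}

\subsection{Writing the target into a register}

The next lemma is a variant of the max-min approximation of \cite{hanin2017}, in which a given finite set is never modified.

\begin{lemma}\label{lem:maxmin}
Let $Z\subseteq\reals^d$ be compact, and let $Z_0\subseteq Z$ be finite with $Z\cap\conv Z_0=Z_0$. Let $f,g$ be continuous on $Z$ and equal on $Z_0$, and let $e>0$. There is a finite sequence of operations $f\leftarrow\max\{f,\mu\}$ and $f\leftarrow\min\{f,\mu\}$, with affine functions $\mu$, after which $|f-g|\le5e$ on $Z$. On $Z_0$, every max operation has $f>\mu$ and every min operation has $f<\mu$.
\end{lemma}
\begin{proof}
Let $q(\bz)=\dist(\bz,\conv Z_0)+a\norm\bz^2$. The compact set $\{|f-g|\ge e\}$ is disjoint from $\conv Z_0$. So for small $a>0$, there is a set $Z'=\{\bz\in Z:q(\bz)\ge q_0\}$ that contains it and is disjoint from $Z_0$. Let $\Lambda$ bound the subgradients of $q$ on $Z$. Choose $r>0$ such that $g$ varies by at most $e$ over distances at most $r$. Choose $D$ with $Dar^2\ge2\max(|f|+|g|)$, and then $0<r'\le r$ with $D\Lambda r'\le e$.

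Take a finite $r'$-net of $Z'$, and process its points $\bz'$ in increasing order of $q$. For each $\bz'$, fix a subgradient $\nabla q(\bz')$ and let
\[
w(\bz)=3e-D\inner{\nabla q(\bz'),\bz-\bz'}\ \ge\ 3e+D\big(q(\bz')-q(\bz)\big)+Da\norm{\bz-\bz'}^2~.
\]
Apply $f\leftarrow\min\{\max\{f,g(\bz')-w\},g(\bz')+w\}$. Where $w\ge0$, this clips $f$ to the interval $g(\bz')\pm w$.

Let $\bz\in Z\setminus Z'$. Then $w(\bz)\ge3e+Da\norm{\bz-\bz'}^2>|f(\bz)-g(\bz')|$, whether or not $\norm{\bz-\bz'}\le r$. So $f(\bz)$ is strictly inside every interval. It never changes, and it is within $e$ of $g(\bz)$.

Let $\bz\in Z'$, and consider the step of a net point within $r'$ of $\bz$. There $2e\le w(\bz)\le4e$, so after this step $|f(\bz)-g(\bz)|\le5e$. At every later step $q(\bz')\ge q(\bz)-\Lambda r'$, and hence $w(\bz)\ge2e+Da\norm{\bz-\bz'}^2\ge|g(\bz)-g(\bz')|$. So the interval contains $g(\bz)$, and clipping does not increase the error.
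\end{proof}

\begin{lemma}\label{lem:write}
For all large $L$, the passive neurons of $\btheta$ can be rotated so that the ReLU network realizes the target, and every passive neuron has a strictly positive input at every training example.
\end{lemma}
\begin{proof}
We first work in the limit network. Let $K$ be the union of the sets $K_j$ and the training inputs. By homogeneity, we may rescale the state $\bxi(\bx)$ by a factor $1+\co_R(\eps)$ so that $\Pi\bxi(\bx)=(1,\bpi(\bx))$ for some $\bpi(\bx)\in\reals^d$. The map $\bpi(\bx)-\bx$ is $\co_R(\eps)$-Lipschitz, so $\bpi$ is injective. If $\bx$ is exposed and is not a training input, then
\[
\inner{\bnu,\bpi(\bx)-\bpi(\bx_i)}\ge(1/R-\co_R(\eps))\norm{\bx-\bx_i}>0\quad\text{for all }i~.
\]
Hence $Z=\bpi(K)$ and $Z_0=\{\bpi(\bx_i)\}_{i\le m}$ satisfy the assumption of Lemma~\ref{lem:maxmin}.

\emph{The desired states.} Let $\bom\in\cw$ be the vector whose registers are $(0,\ldots,0,1)$. Its other coordinates are $\co_R(\eps)$. In $\zeta^0$, adding $t$ to the last register adds $(0,\kappa t)$ to $\bb$. So in $\zeta$, for $|t|\le10R/\kappa$ we have $b_1(\bxi(\bx)+t\bom)\ge1/2$. On this interval $\varphi(\bxi(\bx)+t\bom)$ is strictly increasing in $t$, and its range contains $[-4R,4R]$.

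Assign to each $K_j$ a training example with label $y^{(j)}$, choosing the one it contains if there is one. Assign each training input to itself. This gives a locally constant index $i(\bx)$ on $K$. Define $t(\bx)$ by
\[
\varphi(\bxi(\bx)+t(\bx)\bom)=\varphi(\bx_{i(\bx)})~.
\]
Then $t$ is continuous on $K$ and vanishes at the training inputs.

\emph{Ideal operations.} Let $\varrho(\bxi)=\inner{Q\bom,Q\bxi}/\norm{Q\bom}^2$, so $\varrho(\bom)=1$. Apply Lemma~\ref{lem:maxmin} to $f=\varrho(\bxi(\bx))$ and $g=f+t(\bx)$, viewed as functions of $\bpi(\bx)$. Write each affine function $\mu$ as a linear function of $\Pi\bxi$. The corresponding operation moves the state along $\bom$ to the halfspace $\{\bxi:\inner{\ba,\bxi}\ge0\}$, where $\inner{\ba,\bxi}=\pm(\varrho(\bxi)-\mu(\Pi\bxi))$. It does not change $\Pi\bxi$ or $\inner{\bv,\bxi}$. The training states are in the interior of every such halfspace.

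We choose $e$ so small that the final states satisfy $b_1>1/4$ and $|\varphi-\varphi(\bx_{i(\bx)})|<\eta_0/2$. Let $k$ be the number of operations. Let $\Xi$ be a compact neighborhood of all the states that occur, on which $\inner{\bv,\bxi}>0$, and let $l_1$ be given by Lemma~\ref{lem:late}.

\emph{One operation in one layer.} In layer $l$, the halfspace has a unit normal $\bnu_l$ in the direction of $\Sigma^{(1-l)/2}Q^{-\top}\ba$. The component of $Q^{-\top}\ba$ in the bottom eigenspace $Q\cw$ of $\Sigma$ is $\pm Q\bom/\norm{Q\bom}^2$. So as $l\to\infty$ we have $\bnu_l\to\pm Q\bom/\norm{Q\bom}$, which is orthogonal to $\bv_1$. Meanwhile, the direction of $\Sigma^{(l-1)/2}Q\bxi$ tends to $\bv_1$, uniformly on $\Xi$.

Rotate layer $l$ so that one neuron is $\bnu_l$, and the other $n-1$ neurons have equal positive inner products with $\bv_1$. For large $l$ the latter are active on all of $\Xi$. The ReLU then acts as the orthogonal projection on the halfspace. In terms of states, this projection is
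\[
\bxi\mapsto\bxi+\sigma(-\inner{\ba,\bxi})\frac{\bom_l}{\inner{\ba,\bom_l}}~,\qquad\text{where }\bom_l=Q^{-1}\Sigma^{1-l}Q^{-\top}\ba~.
\]
Since $\bom_l/\inner{\ba,\bom_l}\to\bom/\inner{\ba,\bom}$, it converges to the ideal operation, uniformly on $\Xi$.

\emph{The whole network.} Take a large $l_0\ge l_1$. Rotate layers $1,\ldots,l_0$ as in Lemma~\ref{lem:early}, and use the next $k$ layers for the $k$ operations. If $l_0$ is large enough, then for all $\bx\in K$ the resulting state is in the interior of $\Xi$, and satisfies $b_1>1/4$ and $|\varphi-\varphi(\bx_{i(\bx)})|<\eta_0/2$. At the training examples, all passive neurons in these layers are strictly positive.

These are open conditions on $\zeta$, $Q$ and $\Sigma$, since they involve a fixed number of layers and a compact set of inputs. So with the same rotations, they hold for all large $L$. Rotate the remaining passive neurons as in Lemma~\ref{lem:late}. After layer $l_0+k$, the ReLU network then agrees with the linearized network on these states, and Lemma~\ref{lem:readout} shows that its output has sign $y_{i(\bx)}$.
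\end{proof}

\subsection{Optimality and convergence of gradient flow}

Let $\btheta^*$ be the rotation of $\btheta_L$ given by Lemma~\ref{lem:write}. It realizes the target, and it maximizes $\Gamma$ on the open set $\Omega$. For $\btheta'$ near $\btheta^*$, the networks $\cn_{\btheta'}$ and $\bar\cn_{\btheta'}$ agree on the training set. If such a $\btheta'$ is feasible, then the AM--GM inequality gives
\[
1\le\Gamma\prod_l\norm{W'_l}_F\le\Gamma\cdot\big(\norm{\btheta'}^2/L\big)^{L/2}~,
\]
with equality for the feasible point $\btheta^*$. This proves item~1.

By Lemma~\ref{lem:exists} we have $\norm{\btheta^*}^2=L\Gamma^{-2/L}\le(1/F_0+o(1))L$. So item~2 follows from Eq.~(\ref{eq:F}) and the next lemma.

\begin{lemma}
Every feasible point of Problem~(\ref{eq:problem}), in every depth-$L$ architecture, satisfies $\norm\btheta^2\ge L\big(2^{L-2}/(R^2+1)\big)^{1/L}=(2-o(1))L$.
\end{lemma}
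\begin{proof}
Fix two examples with opposite labels, and let $\cg_l$ be the $2\times2$ Gram matrix of their outputs in hidden layer $l$. These outputs are non-negative and do not lie on a common ray. So $\cg_l$ is invertible, and the off-diagonal entries of $\cg_l^{-1}$ are non-positive.

For $2\le l<L$, a neuron whose inputs on the two examples are $\bz\in\reals^2$ has squared norm at least $\bz^\top\cg_{l-1}^{-1}\bz\ge\sigma(\bz)^\top\cg_{l-1}^{-1}\sigma(\bz)$. Hence
\[
\norm{W_l}_F^2\ge\tr(\cg_{l-1}^{-1}\cg_l)\ge2\sqrt{\det\cg_l/\det\cg_{l-1}}~.
\]
Also, $\sqrt{\det\cg_1}\le(R^2+1)\norm{W_1}_F^2$. In the last hidden layer, each of the two vectors is at distance at least $1/\norm{W_L}_F$ from the line spanned by the other, so $\sqrt{\det\cg_{L-1}}\ge\norm{W_L}_F^{-2}$. Multiplying gives $\prod_l\norm{W_l}_F^2\ge2^{L-2}/(R^2+1)$, and the claim follows by the AM--GM inequality.
\end{proof}

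It remains to prove item~3. From here on $L$ is fixed, and constants may depend on it.

\begin{lemma}\label{lem:stable}
Let $\btheta^*$ be a local optimum of Problem~(\ref{eq:problem}), and let $\mathcal U$ be a neighborhood of $\bvt^*=\btheta^*/\norm{\btheta^*}$. There is a non-empty open set of initializations with $\cl<\ell(0)$, from which the direction of gradient flow stays in $\mathcal U$ at all times.
\end{lemma}
\begin{proof}
Let $q_i=y_i\cn_\btheta(\bx_i)$ and $\gamma(\btheta)=\min_iq_i/\norm\btheta^L$. By homogeneity, $\bvt^*$ is a local maximum of $\gamma$, with value $\gamma^*>0$. We may assume that $\mathcal U$ is a small closed ball on which $\gamma^*/2\le\gamma\le\gamma^*$. Consider parameters whose direction is in $\mathcal U$ and whose norm $\rho$ is large, and let $\alpha=\ell^{-1}\circ\cl$.

Both $\ell(q)$ and $|\ell'(q)|$ equal $e^{-q}(1+\co(e^{-q}))$. So $\min_iq_i-\co(1)\le\alpha\le\min_iq_i$, and every $\bg\in\partial^\circ\alpha(\btheta)$ satisfies
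\begin{equation}\label{eq:euler}
\inner{\bg,\btheta}=L\sum_i\frac{\ell'(q_i)}{\ell'(\alpha)}q_i=L\alpha+\co(1)~.
\end{equation}
For a large constant $C$, for $\bvt\in\mathcal U$ and for small $w>0$, define
\[
\mathcal E(\bvt,w)=\gamma^*-w^2\alpha\big(w^{-2/L}\bvt/\norm\bvt\big)+Cw^2>0~.
\]
This function is definable. It extends continuously to $w=0$, with $\mathcal E(\bvt^*,0)=0$. We evaluate it along the flow at $\bvt=\btheta/\rho$ and $w=\rho^{-L/2}$.

For almost every $t$ we have $\dot\btheta=a\bg$, where $a>0$ and $\bg\in\partial^\circ\alpha(\btheta)$. Let $\bg_\perp$ be the component of $\bg$ orthogonal to $\btheta$, and let $D=\norm{\bg_\perp}+\rho^{L/2-1}$. By Eq.~(\ref{eq:euler}) we have $\inner{\bg,\btheta}\asymp\rho^L$, so $\rho$ increases. By the chain rule, if $C$ is large enough then
\[
-\dot{\mathcal E}=a\rho^{-L}\Big(\norm{\bg_\perp}^2+\frac{\inner{\bg,\btheta}}{\rho^2}\big(\inner{\bg,\btheta}-L\alpha+LC\big)\Big)\ge c\,a\rho^{-L}D^2
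\]
for a constant $c>0$. The map $(\bvt,w)\mapsto\btheta$ is a smooth submersion, so $\partial^\circ\mathcal E$ contains
\[
\Big(-w^2\rho\,\bg_\perp~,\ 2w\big(C-\alpha+\inner{\bg,\btheta}/L\big)\Big)~.
\]
This vector has norm $\co(\rho^{1-L}D)$, and $\norm{\dot\bvt}\le aD/\rho$. The product of these two norms is $\co(-\dot{\mathcal E})$.

Hence, once $\mathcal E$ is small, the Kurdyka--\L ojasiewicz inequality gives $\norm{\dot\bvt}\le-C'\frac d{dt}\Psi(\mathcal E)$ for a constant $C'$. As long as the direction is in $\mathcal U$, its path therefore has length at most $C'\Psi(\mathcal E|_{t=0})$. This tends to zero as the initial direction tends to $\bvt^*$ and the initial norm tends to infinity. So for all such initializations the direction never reaches the boundary of $\mathcal U$.
\end{proof}

Since $K$ is compact, we can choose a closed $\mathcal U$ in which every network fits the data and realizes the target. Lemma~\ref{lem:stable} and Theorem~\ref{thm:known} then give item~3 for $\ca_L$.

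In a wider architecture, initialize a copy of $\ca_L$ as above. Give each additional first-layer neuron a negative input at all training examples, and give every other additional neuron negative incoming weights. The remaining weights are arbitrary, so these are open conditions. While the copy fits the data, each of its layers has a non-zero output at every example, so the additional neurons have strictly negative inputs. The loss is then locally independent of their incoming and outgoing weights. Hence these weights stay constant, and the copy follows its own gradient flow. Its norm tends to infinity, so the additional weights vanish in the limit direction. This direction realizes the target, and it is the direction of a KKT point by Theorem~\ref{thm:known}. \qed

\section{Proof of Corollary~\ref{cor:sphere}}\label{app:cor}

We apply Theorem~\ref{thm:main} and Lemma~\ref{lem:random} to three targets. For item~1, inner regularity of the uniform measure gives compact sets $K_\pm\subseteq g^{-1}(\pm1)$ that avoid the training inputs and have total measure at least $1-\eta$. For item~2, take the closed caps of Euclidean radius $\sqrt d/3$ around the training inputs, with the training labels. They are disjoint, since the inputs are at distance at least $\sqrt d$ from each other. For item~3, take two disjoint finite $\eta$-nets of the sphere that avoid the training inputs, and give them opposite labels. \qed

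\end{document}
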